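# A short proof of the frequentist validity of Bayesian tolerance regions, with an application to normal predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and van der Vaart showed that, when the Bernstein–von Mises theorem holds, a Bayesian tolerance region that satisfies a stability condition has the correct frequentist level in the limit. We reprove this by a single estimate, using only the definition of weak convergence and the bounded convergence theorem. We also derive their results on the shortest interval for a Gaussian future variable from one Taylor expansion, without auxiliary lemmas.

## 1. Introduction

A *tolerance region* is a set, computed from data, that is meant to hold a prescribed share of the distribution of a future observation. As this distribution is unknown, the share actually held, the *content* of the region, is uncertain. A frequentist measures this uncertainty by the sampling distribution of the data, and a Bayesian by the posterior distribution of the parameter. The Bayesian region is often easier to compute, so it is useful to know when it also meets the frequentist requirement.

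On the frequentist side, Wald and Wolfowitz [15] treated two-sided intervals for normal samples, and the book [7] surveys later work. The Bayesian formulation was developed by Aitchison [1]. Several papers connect the two: [9] gives conditions for the approximate frequentist validity of Bayesian tolerance limits; [10] characterizes probability matching priors for two-sided intervals; and [11] calibrates nonparametric intervals based on Gibbs posteriors. A related result for convex credible sets is Theorem 8 of Miller [8].

Our subject is Theorem 5.1 of Chen and van der Vaart [3], which allows regions of any shape and any bounded loss function. Their proof is the only one we know. It finds the limit of the frequentist level by the extended continuous mapping theorem [14, Theorem 1.11.1]. It then finds the limit of the Bayesian level by a second argument, based on approximation in total variation. Their treatment of the shortest interval for a normal variable takes three further lemmas.

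In this paper we write the two levels in the same form and bound both by one sequence of Lipschitz functions. This replaces the two arguments by one and removes the continuous mapping theorem. Neither the portmanteau theorem nor an almost sure representation takes its place. For normal predictions we compute the limiting Bayesian level as an explicit function of the rescaled center and length of the interval. The conclusions of Corollary 5.1 and Lemma 5.1 of [3] then follow together.

The results, the stability condition and the local approximation by a half plane are due to [3], and the tools we use are known. The Lipschitz functions are Pasch–Hausdorff envelopes [12, Chapter 9], which were applied to varying measures and integrands in [5]. The inequality they give is a bounded case of Fatou's lemma for weakly converging measures [6, 13]; the proof in [6] uses semicontinuous envelopes of the tail of the sequence. Treating a posterior draw unconditionally parallels the treatment of bootstrap replicates in [2]. Our contribution is the shorter route to the statistical results. Nothing from these papers is assumed below, and the basic facts on weak convergence are in [4].

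## 2. Definitions and setup

The data $X_n$ and a future variable $Z$ have laws indexed by a parameter in $\Theta\subset\mathbb R^d$. We write $\theta$ for its true value, $\vartheta$ for a generic value, and $Q_\vartheta$ for the law of $Z$. Given a region $\mathcal R_n(X_n)$ and a bounded loss function $\ell:[0,1]\to\mathbb R$, put
$$L_n(\vartheta)=\ell\bigl[Q_\vartheta\bigl(\mathcal R_n(X_n)\bigr)\bigr].$$
This is understood to be jointly measurable in the data and $\vartheta$.

### 2.1 Frequentist and Bayesian levels

The *frequentist level* of the region is $\mathrm E_\theta L_n(\theta)$. Its *Bayesian level* is $\int L_n(\vartheta)\,d\Pi_n(\vartheta\mid X_n)$, where $\Pi_n(\cdot\mid X_n)$ is the posterior distribution. A tolerance region of either kind is required to have level at least $1-\alpha$. The loss $\ell(q)=1\{q\ge1-\delta\}$ gives the *$(\delta,\alpha)$-tolerance regions*, and $\ell(q)=q$ gives the *expectation tolerance regions*. Throughout, $\alpha,\delta\in(0,1)$.

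### 2.2 Comparison

Generate $X_n$ under $\theta$, and then draw $\theta_n^*$ from $\Pi_n(\cdot\mid X_n)$. If $\mathrm E_\theta$ refers to both steps, then
$$\mathrm E_\theta\int L_n(\vartheta)\,d\Pi_n(\vartheta\mid X_n)=\mathrm E_\theta L_n(\theta_n^*).\tag{1}$$
Thus the frequentist level and the mean of the Bayesian level both have the form $\mathrm E_\theta L_n(T_n)$, with $T_n=\theta$ and $T_n=\theta_n^*$ respectively.

## 3. Frequentist validity of the Bayesian region

Fix an arbitrary $\theta$, to which all convergence statements refer. As in [3], we assume that there are estimators $\hat\theta_n=\hat\theta_n(X_n)$ and a covariance matrix $\Sigma_\theta$ such that
$$\bigl\|\Pi_n(\cdot\mid X_n)-N(\hat\theta_n,\Sigma_\theta/n)\bigr\|_{TV}\xrightarrow{P}0,\tag{2}$$
$$\sqrt n(\hat\theta_n-\theta)\rightsquigarrow\mu:=N(0,\Sigma_\theta).\tag{3}$$
These assumptions give
$$\sqrt n(T_n-\hat\theta_n)\rightsquigarrow\mu,\qquad\text{both for }T_n=\theta\text{ and for }T_n=\theta_n^*.\tag{4}$$
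The first case follows from (3) and the symmetry of $\mu$. For the second, let $u$ be bounded and continuous. By (2), the conditional mean of $u(\sqrt n(\theta_n^*-\hat\theta_n))$ given $X_n$ tends in probability to $\int u\,d\mu$. As it is bounded, its expectation has the same limit.

Call the regions *stable* if there are deterministic functions $f_{n,1},f_{n,2},f_\infty:\mathbb R^d\to\mathbb R$ and a set $D$ with $\mu(D)=1$ such that
$$f_{n,i}(h_n)\to f_\infty(h)\qquad\text{whenever }h_n\to h\in D,\quad i=1,2,\tag{5}$$
and, with probability tending to one,
$$f_{n,1}(h)\le L_n(\hat\theta_n+h/\sqrt n)\le f_{n,2}(h)\qquad\text{for all }h\text{ with }\hat\theta_n+h/\sqrt n\in\Theta.\tag{6}$$
This is slightly weaker than the condition in [3], which allows no exceptional event in (6). Condition (5) also holds along subsequences, as one sees by setting the missing $h_n$ equal to $h$. It therefore says that $f_{n,i}(y)\to f_\infty(h)$ as $n\to\infty$ and $y\to h\in D$ jointly.

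If $L_n(T_n)$ were a fixed continuous function of $\sqrt n(T_n-\hat\theta_n)$, then (4) would show at once that the two levels merge. The proof below bounds it by such functions.

**Theorem 3.1** (Chen and van der Vaart). *Assume (2) and (3), and let the loss be bounded and the regions stable. If the Bayesian level tends in probability to $1-\alpha$, then the frequentist level $\mathrm E_\theta L_n(\theta)$ tends to $1-\alpha$.*

**Proof.** Let $M=\sup|\ell|$. Truncation at $\pm M$ preserves (5) and (6), so we may take $|f_{n,i}|\le M$. For $k\in\mathbb N$ define
$$u_k(h)=\sup_{n\ge k}\ \sup_{y\in\mathbb R^d}\ \bigl[f_{n,2}(y)-k\|y-h\|\bigr].$$
Then $|u_k|\le M$, and $u_k\ge f_{n,2}$ for $n\ge k$. As a supremum of $k$-Lipschitz functions, $u_k$ is $k$-Lipschitz. A point $y$ with $\|y-h\|>2M/k$ gives a smaller value than $y=h$, so
$$f_{k,2}(h)\le u_k(h)\le\sup\bigl\{f_{n,2}(y):n\ge k,\ \|y-h\|\le 2M/k\bigr\}.$$
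Hence $u_k\to f_\infty$ on $D$, by (5). For either choice of $T_n$, we obtain from (6), (4) and bounded convergence, in this order,
$$\limsup_{n\to\infty}\mathrm E_\theta L_n(T_n)\le\lim_{n\to\infty}\mathrm E_\theta u_k\bigl(\sqrt n(T_n-\hat\theta_n)\bigr)=\int u_k\,d\mu\ \xrightarrow[k\to\infty]{}\ \int_D f_\infty\,d\mu.$$
Replacing $(\ell,f_{n,2},f_\infty)$ by $(-\ell,-f_{n,1},-f_\infty)$ gives the matching lower bound. Thus $\mathrm E_\theta L_n(\theta)$ and $\mathrm E_\theta L_n(\theta_n^*)$ have the same limit. By (1) and the boundedness of the Bayesian level, this limit is $1-\alpha$. ∎

Assumptions (2) and (3) entered only through (4). The theorem therefore remains true if the rescaled posterior converges only weakly, after averaging over the data, and $\mu$ may be any common limit law in (4). The functions $f_{n,i}$ need not be measurable.

### 3.1 Normal predictions

Now let $\theta=(\nu,\tau)$ with $\tau>0$, let $Q_\theta=N(\nu,\tau^2)$, and consider $(\delta,\alpha)$-tolerance intervals. Write $\hat\theta_n=(\hat\nu_n,\hat\tau_n)$ and let $\xi_\alpha$ be the upper $\alpha$-quantile of the standard normal law. Put
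$$z=\xi_{\delta/2},\qquad\sigma=\sqrt{\Sigma_{\theta,2,2}},\qquad c=\sigma\xi_\alpha,\qquad\kappa=2z\phi(z)/\tau.$$
We assume (2), (3) and $\sigma>0$. The last condition is tacit in [3], and automatic if $\Sigma_\theta$ is an inverse information matrix. It cannot simply be dropped: the point mass at $\hat\theta_n=(\nu,\tau-\tau/n)$ satisfies (2) and (3) with $\Sigma_\theta=0$, but its shortest interval has frequentist level zero.

The content of $[A-B,A+B]$ under $Q_\theta$ is $p\bigl((A-\nu)/\tau,B/\tau\bigr)$, where
$$p(s,t)=\Phi(s+t)-\Phi(s-t),\qquad t\ge0.$$
This function is increasing in $t$, even in $s$ and nonincreasing in $|s|$. At $(0,z)$ we have $p=1-\delta$, $\partial_tp=2\phi(z)$, $\partial_sp=0$ and $\partial_s^2p=-2z\phi(z)$. Hence
$$p(s,z+r)=1-\delta+\phi(z)(2r-zs^2)+o(|r|+s^2),\qquad(s,r)\to0.\tag{7}$$

The center enters (7) quadratically and the length linearly, so we scale them differently. Let $I_n(a,b)$ be the interval with center $\hat\nu_n+an^{-1/4}$ and half length $z(\hat\tau_n+bn^{-1/2})$. Under the parameter $\hat\theta_n+h/\sqrt n$ its content is $p(s,z+r)$, with
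$$s=\frac{an^{-1/4}-h_1n^{-1/2}}{\hat\tau_n+h_2n^{-1/2}},\qquad r=\frac{z(b-h_2)n^{-1/2}}{\hat\tau_n+h_2n^{-1/2}}.$$
Put $m(a,b)=b-a^2/(2\tau)$. Since $\hat\tau_n\to\tau$ in probability, (7) gives, uniformly for $(a,b,h)$ in bounded sets,
$$\sqrt n\Bigl[Q_{\hat\theta_n+h/\sqrt n}\bigl(I_n(a,b)\bigr)-(1-\delta)\Bigr]=\kappa\bigl(m(a,b)-h_2\bigr)+o_P(1).\tag{8}$$

It follows that the Bayesian level $\Lambda_n(a,b)$ of $I_n(a,b)$ satisfies, uniformly for $(a,b)$ in bounded sets,
$$\Lambda_n(a,b)=\Phi\bigl(m(a,b)/\sigma\bigr)+o_P(1).\tag{9}$$
To see this, fix $R,\varepsilon>0$ and compare the set of $h$ where the left side of (8) is nonnegative with the half plane $\{h_2\le m(a,b)\}$. With probability tending to one, for all $(a,b)$ in a given bounded set, they differ only where $\|h\|>R$ or $|h_2-m(a,b)|\le\varepsilon$. By (2), the error in (9) is then at most $\mu(\|h\|>R)+\varepsilon/\sigma+o_P(1)$. Now let $R\to\infty$ and $\varepsilon\to0$.

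In the limit, finding the shortest interval thus amounts to minimizing $b$ subject to $b\ge c+a^2/(2\tau)$. The solution is $(a,b)=(0,c)$. The proof of the next proposition shows that the actual minimizers converge to it.

**Proposition 3.2** ([3], Corollary 5.1 and Lemma 5.1). *Under the assumptions of this subsection, let $[A_n-B_n,A_n+B_n]$ be a Bayesian $(\delta,\alpha)$-tolerance interval of minimal length. Then*
$$A_n=\hat\nu_n+o_P(n^{-1/4}),\qquad B_n=\xi_{\delta/2}\bigl(\hat\tau_n+\sigma\xi_\alpha n^{-1/2}\bigr)+o_P(n^{-1/2}),$$
*and the frequentist level of the interval tends to $1-\alpha$.*

**Proof.** Write the interval as $I_n(a_n,b_n)$. For every $\varepsilon>0$, (9) shows that $\Lambda_n(0,c+\varepsilon)>1-\alpha$ with probability tending to one. By minimality, $b_n\le c+o_P(1)$.

Let $a_n'$ be the point of $[-1,1]$ nearest to $a_n$, and let $b_n'=\max(b_n,c-1)$. Passing from $(a_n,b_n)$ to $(a_n',b_n')$ does not shorten the interval. If $|h_1|\le n^{1/4}$, it also does not increase the distance from the center to the mean $\hat\nu_n+h_1/\sqrt n$, and hence does not decrease the content. By (2), the posterior probability of $|h_1|>n^{1/4}$ is $o_P(1)$. Therefore $\Lambda_n(a_n',b_n')\ge1-\alpha-o_P(1)$. Since $(a_n',b_n')$ is bounded in probability, (9) applies and yields
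$$c-o_P(1)\le b_n'-\frac{(a_n')^2}{2\tau}\le b_n'\le c+o_P(1).$$
Thus $(a_n',b_n')\to(0,c)$ in probability. In particular $(a_n,b_n)=(a_n',b_n')$ with probability tending to one, which proves the two expansions.

Finally, evaluate (8) at $(a_n,b_n)$ and $h=\sqrt n(\theta-\hat\theta_n)$, which are bounded in probability. By (3),
$$\sqrt n\Bigl[Q_\theta\bigl(I_n(a_n,b_n)\bigr)-(1-\delta)\Bigr]=\kappa\bigl(c+\sqrt n(\hat\tau_n-\tau)\bigr)+o_P(1)\rightsquigarrow N(\kappa c,\kappa^2\sigma^2).$$
The frequentist level is the probability that the left side is nonnegative, and so it tends to $\Phi(c/\sigma)=1-\alpha$. ∎

Minimality was used only to obtain $b_n\le c+o_P(1)$. By (9), this bound also holds for the shortest Bayesian interval around any prescribed center $\hat\nu_n+o_P(n^{-1/4})$. The proposition therefore also covers the computational shortcut in [3] of centering at the posterior mean, whenever that mean is this close to $\hat\nu_n$.

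## References

[1] J. Aitchison. Bayesian tolerance regions. *J. Roy. Statist. Soc. Ser. B* 26 (1964), 161–175.

[2] A. Bücher and I. Kojadinovic. A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. *J. Theoret. Probab.* 32 (2019). arXiv:1706.01031.

[3] X. G. Chen and A. W. van der Vaart. Bayesian tolerance regions, with an application to linear mixed models. arXiv:2209.08496, 2022.

[4] R. M. Dudley. *Real Analysis and Probability*. Cambridge University Press, 2002.

[5] E. A. Feinberg, P. O. Kasyanov and J. O. Royset. Epi-convergence of expectation functions under varying measures and integrands. arXiv:2208.03805, 2022.

[6] E. A. Feinberg, P. O. Kasyanov and N. V. Zadoianchuk. Fatou's lemma for weakly converging probabilities. *Theory Probab. Appl.* 58 (2014). arXiv:1206.4073.

[7] K. Krishnamoorthy and T. Mathew. *Statistical Tolerance Regions: Theory, Applications, and Computation*. Wiley, 2009.

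[8] J. W. Miller. Asymptotic normality, concentration, and coverage of generalized posteriors. *J. Mach. Learn. Res.* 22 (2021). arXiv:1907.09611.

[9] R. Mukerjee and N. Reid. Second-order probability matching priors for a parametric function with application to Bayesian tolerance limits. *Biometrika* 88 (2001), 587–592.

[10] D. Pathmanathan, R. Mukerjee and S. H. Ong. Two-sided Bayesian and frequentist tolerance intervals: general asymptotic results with applications. *Statistics* 48 (2014), 524–538.

[11] T. Pourmohamad, R. Richardson and B. Sansó. Calibrated Bayesian nonparametric tolerance intervals. arXiv:2603.10924, 2026.

[12] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[13] R. Serfozo. Convergence of Lebesgue integrals with varying measures. *Sankhyā Ser. A* 44 (1982), 380–402.

[14] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

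[15] A. Wald and J. Wolfowitz. Tolerance limits for a normal distribution. *Ann. Math. Statist.* 17 (1946), 208–215.
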